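\documentclass[11pt,reqno]{amsart}

\usepackage[margin=25mm,a4paper]{geometry}
\usepackage{mathtools,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbf P}
\newcommand{\ex}{\mathbf E}
\newcommand{\FF}{\mathcal F}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\real}{\mathbb R}
\newcommand{\comp}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\cDD}{\overline{\mathbb D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\allowdisplaybreaks

\begin{document}
\title[Complex singularities of CIR and squared Bessel processes]{Complex singularities of Cox--Ingersoll--Ross and squared Bessel processes: phase transition and loss of analyticity}
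\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Cox--Ingersoll--Ross (CIR) process $dX=(a-bX)\,dt+\sigma\sqrt X\,dW$, with $2a>\sigma^2$ and $X_0>0$, as a function of $b$ for a fixed Brownian path. The value $b=0$ gives the squared Bessel process. We determine the asymptotics in distribution, as $t\to\infty$, of the radius of convergence of the Taylor series of $X_t$ at $b$. The radius has a positive limit for $b<0$, is of order $1/t$ for $b=0$, and is of order $t^{-1/\alpha}$, $\alpha=8a/\sigma^2-3$, for $b>0$. In the last case the limit law is Weibull, with a scale given by the boundary Green function of the Schramm--Loewner evolution. We also prove that the stationary CIR process is almost surely an infinitely differentiable but nowhere analytic function of $b>0$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Historical background}
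In statistical physics a phase transition is a loss of analyticity. A finite system depends analytically on its real parameters, but it has singularities at complex values of them. Yang and Lee \cite{YL} explained that a transition occurs where these singularities approach the real axis as the system grows. Griffiths \cite{Gr} found that in a disordered system rare regions can destroy analyticity in a whole range of parameters.

The Cox--Ingersoll--Ross (CIR) process \cite{CIR} is the solution of
\begin{equation}\label{CIR}
X^b_t=x_0+\int_0^t(a-bX^b_s)\,ds+\sigma\int_0^t\sqrt{X^b_s}\,dW_s.
\end{equation}
It is ergodic for $b>0$, and for $b=0$ it is the squared Bessel process. Mishura, Ralchenko and Kushnirenko \cite{MRK} drive both processes by one Brownian motion and estimate the distance between them on growing time intervals. They call the passage to $b=0$ a phase transition, because stochastic stability is lost there.

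Their setting suggests a question. With a common Brownian motion, $b\mapsto X^b_t$ is a random analytic function, and $t$ plays the role of the volume. Is $b=0$ a phase transition in the sense of Yang and Lee? Equivalently, for how long can the CIR process be expanded in powers of $b$ around the squared Bessel process, and how does this compare with expansions around other values of $b$?

The closest results we know concern derivatives of finite order at a fixed time. Ould Aly \cite{OA} studied the differentiability of the CIR process in its parameters and represented the derivatives through the path. Vostrikova \cite{Vo} determined the smoothness of the Bessel flow in the initial point. Our exponent $\alpha$ occurs in her work as the index of a gamma law attached to the second derivative of that flow. We have not found earlier results on the radius of convergence, or on the analyticity of the stationary solution.

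\subsection{Overview of the results}
Throughout the paper $x_0>0$, $\sigma>0$ and $2a>\sigma^2$. The case $2a\le\sigma^2$ is not treated. Put
\begin{equation}\label{param}
c=\frac{2a}{\sigma^2}-\frac12>\frac12,\qquad \alpha=4c-1=\frac{8a}{\sigma^2}-3>1,\qquad \kappa=\frac2c\in(0,4).
\end{equation}
Let $r_t(b)$ be the radius of convergence of the Taylor series of $b'\mapsto X^{b'}_t$ at $b\in\real$. We prove that, as $t\to\infty$,
\begin{itemize}
\item for $b<0$, $r_t(b)$ converges in probability to a limit in $(0,|b|]$;
\item for $b=0$, $t\,r_t(0)$ converges in law to a limit in $(0,\infty)$;
\item for $b>0$, $\pr\bigl(t^{1/\alpha}r_t(b)>y\bigr)\to\exp(-\Lambda b^{1-\alpha}y^\alpha)$ for all $y>0$.
\end{itemize}
The constant $\Lambda\in(0,\infty)$ is expressed through the probability that the Schramm--Loewner evolution $\mathrm{SLE}_\kappa$ passes near a boundary point. For $a=5\sigma^2/8$ it equals $5/16$.

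Thus $b=0$ is a transition in the sense of Yang and Lee, and the singularities approach it faster than any other fixed real point. However, they also approach every point of the ergodic phase, because of rare excursions of the process towards zero. This is an effect of the Griffiths type. It persists in equilibrium: the stationary process is almost surely a $C^\infty$ and nowhere analytic function of $b>0$, although its Gamma density is analytic in $b$.

The first step of the proof identifies $r_t(b)$ with the distance from $b$ to the nearest complex parameter for which the solution hits zero by time $t$. The difficulty is to show that a singularity cannot be erased by the later evolution. For this we combine Hartogs' lemma with two known devices. One is the rotation of a pair of independent Gaussian vectors, used for polynomials by Kane \cite{Ka} among others. The other is the pathwise form of Norris' lemma due to Hairer and Pillai \cite{HP}. In the second step, for $b>0$, we attach an SLE curve to each deep excursion and apply a theorem of Lawler \cite{La}.

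\subsection{Structure of the paper}
Section~\ref{sec:prelim} introduces the equation with a complex coefficient. Section~\ref{sec:radius} identifies the radius of convergence, and Section~\ref{sec:linear} bounds the error of the linear approximation. The cases $b\le0$ and $b>0$ are treated in Sections~\ref{sec:nonerg} and~\ref{sec:erg}. Section~\ref{sec:stat} concerns the stationary process. The appendix collects the results on SLE and on power series that we use.

\section{Preliminaries}\label{sec:prelim}

Let $(\FF_t)$ be the filtration of the Wiener process $W$. We write $\DD_r=\{z\in\comp:|z|<r\}$, and $\rad F$ for the radius of convergence at $0$ of an analytic function $F$. The letter $C$ denotes positive constants that may change from line to line.

\subsection{The equation with a complex coefficient}
By the It\^o formula, $V=2\sqrt{X^b}/\sigma$ solves
\begin{equation}\label{eqV}
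dV_s=\Bigl(\frac c{V_s}-\lambda V_s\Bigr)ds+dW_s
\end{equation}
with \emph{coefficient} $\lambda=b/2$ and initial value $v_0=2\sqrt{x_0}/\sigma$. Positive solutions increase with the initial value and decrease with $\lambda$. Since $2a>\sigma^2$, almost surely they stay positive for all real $\lambda$ simultaneously. Put $\nu=c-1/2>0$. For $b>0$ and $p>-2a/\sigma^2$ we have $\sup_t\ex (X^b_t)^p<\infty$ by \cite[Proposition~3]{BAK}. Hence
\begin{equation}\label{moments}
\sup_{s\ge0}\ex V_s^p<\infty\qquad\text{for }\lambda>0,\ p\ge-2\nu.
\end{equation}

Equation \eqref{eqV} is an ordinary differential equation for $V-W$. So it makes sense for any $\lambda\in\comp$, any initial value in $\comp\setminus\{0\}$ and any continuous driving path, real or complex. A solution \emph{survives} on $[0,t]$ if it exists in $\comp\setminus\{0\}$ on this closed interval. Otherwise it \emph{dies} at the end of its maximal interval of existence. Survival on $[0,t]$ is an open condition on the three data, and the solution depends on them holomorphically.

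\begin{lemma}\label{l:apriori}
Let a solution of \eqref{eqV} exist on an interval $I$ of length at most $h$. Then
\[
|V_q|\le e^{|\lambda|h}\bigl(|V_p|+(1+c)\sqrt h+\osc_I W\bigr),\qquad p,q\in I.
\]
In particular, a solution that dies at time $\tau$ satisfies $V_s\to0$ as $s\uparrow\tau$.
\end{lemma}

\begin{proof}
Let $p'$ be the point between $p$ and $q$, closest to $q$, at which $|V|\le\sqrt h$. Put $p'=p$ if there is no such point. Between $p'$ and $q$ we have $|c/V|\le c/\sqrt h$, and the Gr\"onwall inequality gives the bound. Thus a dying solution is bounded, so $\liminf_{s\uparrow\tau}|V_s|=0$. The bound with small $h$ now gives $V_s\to0$.
\end{proof}

\begin{lemma}\label{l:hurwitz}
Fix a driving path. Let $f_n\to f$ and $\lambda_n\to0$ be holomorphic functions converging locally uniformly on $\DD_1$. Suppose that, for all $n$ and $\zeta\in\DD_1$, the solution with coefficient $\lambda_n(\zeta)$ started at $f_n(\zeta)$ survives on $[0,T]$. If the solution with coefficient $0$ started at $f(\zeta)$ survives on $[0,T]$ for $\zeta=0$, then it does so for every $\zeta\in\DD_1$.
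\end{lemma}

\begin{proof}
The given solutions are locally bounded in $\zeta$, uniformly in $n$ and time, by Lemma~\ref{l:apriori}. For $\zeta$ near $0$ they converge uniformly in time to the solution with coefficient $0$. By Vitali's theorem they converge locally uniformly on $[0,T]\times\DD_1$. The limit has no zeros by Hurwitz's theorem, so we can pass to the limit in \eqref{eqV}.
\end{proof}

\subsection{Real coefficients and the Loewner equation}\label{ss:sle}
Let $\lambda\ge0$, and let $\psi_s(x)$ solve \eqref{eqV} with $\psi_0(x)=x$. Let $\Gamma_s$ consist of $0$ and all $x$ whose solution has died by time $s$. Then $\psi_s$ is univalent and has no zeros on $\comp\setminus\Gamma_s$.

For $\lambda=0$, the function $g_s=\psi_s-W_s$ solves the Loewner equation $\partial_sg_s=c/(g_s+W_s)$. By Theorem~\ref{th:sle}, $\Gamma_s$ is the union of an $\mathrm{SLE}_\kappa$ curve $\gamma[0,s]$ and its complex conjugate. For $\lambda>0$, the process $e^{\lambda s}\psi_s$ solves the equation with coefficient $0$ in the time $s'=(e^{2\lambda s}-1)/(2\lambda)\ge s$, driven by another Wiener process. So the same description holds with $\gamma[0,s']$.

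\section{The radius of convergence and the hitting of zero}\label{sec:radius}

Fix $\beta\in\real$. Let $f$ be analytic near $0$, with real Taylor coefficients and $f(0)>0$. Denote by $V_s(z)$ the solution of \eqref{eqV} with coefficient $\beta+z$ started at $f(z)$. Let $\varrho_t(f)$ be the supremum of those $r$ for which $f$ extends to a holomorphic function without zeros on $\DD_r$ and $V(z)$ survives on $[0,t]$ for every $z\in\DD_r$. Almost surely $0<\varrho_t(f)\le\rad V_t^2$.

\begin{theorem}\label{th:radius}
For each fixed $\beta$, $f$ and $t>0$, almost surely $\rad V_t^2=\varrho_t(f)$.
\end{theorem}

\begin{remark}
For a constant $f\equiv v$ we write $\varrho_t(v)$, and $\varrho_t=\varrho_t(v_0)$. With $\beta=b/2$, the theorem gives
\begin{equation}\label{r=rho}
r_t(b)=2\varrho_t\quad\text{a.s., for each }t>0.
\end{equation}
By independence of increments, the theorem also applies on an interval $[s,t]$ with an $\FF_s$-measurable~$f$.
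\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:radius}]
Write $\varrho=\varrho_t(f)$, and let $[F]_k$ denote the $k$th Taylor coefficient of $F$ in $z$. By variation of constants, the derivative of $V_t(z)^2$ with respect to the driving path in a direction $w$ is $\int_0^tK_u(z)\,dw_u$, where
\[
K_u(z)=2V_t(z)\exp\Bigl\{-\int_u^t\bigl(cV_s(z)^{-2}+\beta+z\bigr)ds\Bigr\}.
\]

\emph{Step 1.} We show that almost surely
\begin{equation}\label{L2}
\limsup_{k\to\infty}\|[K]_k\|_{L^2[0,t]}^{1/k}\le 1/\rad V_t^2.
\end{equation}
Let $W'$ be an independent Wiener process and $W^\phi=W\cos\phi+W'\sin\phi$. Let $H(z,\phi)$ be the value of $V_t(z)^2$ for the driving path $W^\phi$. The real $\phi$ for which the solution with $z=0$ survives on $[0,t]$ form an open set $I$, almost surely of full measure. The function $H$ is holomorphic near $\{0\}\times I$. By Lemma~\ref{l:hartogs},
\[
\rad\partial_\phi H(\cdot,\phi)\ge\rad H(\cdot,\phi)
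\]
for almost every $\phi$. The law of the pair $(W^\phi,\partial_\phi W^\phi)$ does not depend on $\phi$. By Fubini's theorem, the inequality therefore holds almost surely at $\phi=0$.

Given $W$, the coefficient $[\partial_\phi H(\cdot,0)]_k=\int_0^t[K_u]_k\,dW'_u$ is centered Gaussian with variance $\|[K]_k\|_{L^2}^2$. By the Borel--Cantelli lemma its modulus is at least $k^{-2}\|[K]_k\|_{L^2}$ for all large $k$. This proves \eqref{L2}.

\emph{Step 2.} Almost surely $W$ is $2/5$-H\"older on $[0,t]$. Also, for all small $h$ and every $u\in[0,t]$, there is $s\in[0,t]$ with
\begin{equation}\label{rough}
|s-u|\le h,\qquad |W_s-W_u|\ge h^{3/5}.
\end{equation}
Indeed, the oscillation of $W$ on a dyadic interval of length $2^{-n}$ is below $8\cdot2^{-3n/5}$ with probability at most $C\exp(-2^{n/5}/C)$, and the Borel--Cantelli lemma applies. Fix a path with these properties and \eqref{L2}. Suppose, for a contradiction, that $\rad V_t^2>\varrho$.

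Call a function $F_u(z)$ \emph{extendable} if $\limsup_k\|[F]_k\|_\infty^{1/k}<1/\varrho$, where the norm is taken over $u\in[0,t]$. We claim that $KV^{-m}$ is extendable for every integer $m\ge2$. We use the following observation three times. Let $p,p'>0$, and suppose that for every $r<\varrho$ there is $C_r$ with
\begin{equation}\label{interp}
x_k\le C_r\bigl(h^{-p}y_k+h^{p'}r^{-k}\bigr)\quad\text{for all $k$ and all small $h$}.
\end{equation}
If $\limsup y_k^{1/k}<1/\varrho$, then $\limsup x_k^{1/k}<1/\varrho$. To see this, take $h=e^{-\eps k}$ with $\eps$ small and let $r\uparrow\varrho$.

For $r<\varrho$, both $V$ and $1/V$ are bounded on $[0,t]\times\cDD_r$. The following estimates are uniform on this set:
\begin{align*}
K_s-K_u&=O(|s-u|),\\
K_s-K_u&=(s-u)\,\partial_uK_u+O(|s-u|^{7/5}),\qquad \partial_uK_u=(cV_u^{-2}+\beta+z)K_u,\\
K_sV_s^{-m}-K_uV_u^{-m}&=-mK_uV_u^{-m-1}(W_s-W_u)+O(|s-u|^{4/5}).
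\end{align*}
Apply Cauchy's inequalities to the remainders, and in the last line choose $s$ as in \eqref{rough}. We obtain
\begin{align*}
\|[K]_k\|_\infty&\le h^{-1/2}\|[K]_k\|_{L^2}+C_rh\,r^{-k},\\
\|[\partial_uK]_k\|_\infty&\le 2h^{-1}\|[K]_k\|_\infty+C_rh^{2/5}r^{-k},\\
\|[KV^{-m-1}]_k\|_\infty&\le2h^{-3/5}\|[KV^{-m}]_k\|_\infty+C_{r,m}h^{1/5}r^{-k}.
\end{align*}
Each has the form \eqref{interp}. The first and \eqref{L2} show that $K$ is extendable. The second gives the same for $\partial_uK$, hence for $KV^{-2}$. The third proves the claim by induction.

\emph{Step 3.} Fix $u\in[0,t]$. Since $K_u(0)\ne0$, the ratio $1/V_u=(K_uV_u^{-3})/(K_uV_u^{-2})$ extends meromorphically to a neighborhood of $\cDD_\varrho$. A pole on the circle would be a pole of $K_uV_u^{-m}$ for large $m$, because the zeros of $K_u$ have finite order. Hence $1/V_u$ is holomorphic near $\cDD_\varrho$.

By our assumption $V_t$ is bounded on $\DD_\varrho$, and so is $f=V_0$ by Lemma~\ref{l:apriori}. Since $1/f$ is holomorphic near $\cDD_\varrho$, the function $f$ is holomorphic without zeros on a larger disc. By the maximality of $\varrho$, there is $z^*$ with $|z^*|=\varrho$ whose solution dies at some time $\tau\in(0,t]$. For $z\in\DD_\varrho$, Lemma~\ref{l:apriori} gives
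\[
|V_\tau(z)|\le e^{Ch}\bigl(|V_{\tau-h}(z)|+(1+c)\sqrt h+\osc_{[\tau-h,\tau]}W\bigr).
\]
Letting $z\to z^*$ and then $h\to0$, we get $V_\tau(z)\to0$ as $z\to z^*$. This contradicts the boundedness of $1/V_\tau$.
\end{proof}

\section{Linear approximation in the coefficient}\label{sec:linear}

Let $f\equiv v_0$, and write $V_s=V_s(0)$ for the real solution. Define
\[
J_{u,s}=\exp\Bigl\{-\int_u^s(cV_q^{-2}+\beta)\,dq\Bigr\},\qquad D_s=-\partial_zV_s(0)=\int_0^sV_uJ_{u,s}\,du,\qquad R_s=\frac{D_s}{V_s}.
\]
Thus $R_s=-\partial_b\log X^b_s$. Since $D'=V-(cV^{-2}+\beta)D$, we have
\begin{equation}\label{pi}
\pi_{u,s}\coloneqq\frac{J_{u,s}D_u}{D_s}=\exp\Bigl\{-\int_u^s\frac{dq}{R_q}\Bigr\}\le1,\qquad 0<u\le s.
\end{equation}
For $p\ge1$ the It\^o formula gives
\begin{equation}\label{ito}
dR^p=pR^{p-1}ds-\frac p2(\alpha-p)R^pV^{-2}ds-pR^pV^{-1}dW.
\end{equation}

Fix $r>0$. Let $T_r$ be the first time at which a solution with $|z|\le r$ dies, so that $\{T_r>t\}=\{\varrho_t>r\}$. For $s<T_r$ define the relative error
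\[
\Delta_s=\max_{|z|\le r}\frac{|V_s(z)-V_s+zD_s|}{rD_s}.
\]
It is continuous, with $\Delta_0=0$. The next lemma is deterministic.

\begin{lemma}\label{l:linear}
Let $u<T_r$, $t\ge u$ and $A\ge2+\Delta_u$. Put $S_s=\int_u^s\pi_{q,s}(1+cR_qV_q^{-2})\,dq$. If $ArR_s\le1/2$ and $2A^2rS_s<1$ on $[u,t]$, then $T_r>t$, and for $s\in[u,t]$, $|z|\le r$,
\[
\Delta_s\le\pi_{u,s}\Delta_u+2A^2rS_s,\qquad |V_s(z)-V_s|\le ArR_sV_s.
\]
\end{lemma}

\begin{proof}
Put $y=V(z)-V$ and $e=y+zD$. Then
\[
e'=-(cV^{-2}+\beta)e+\frac{cy^2}{V^2(V+y)}-zy.
\]
As long as $1+\Delta\le A$, we have $|y|\le ArD\le V/2$, so no solution dies. The last two terms are then bounded together by $rD\cdot2A^2r(1+cRV^{-2})$. Variation of constants gives the stated bound on $\Delta_s$, which implies $1+\Delta_s<A$. By continuity this persists up to time $t$.
\end{proof}

\begin{corollary}\label{c:small}
There is $C$, depending only on $c$, such that $\pr(\varrho_t(v)\le r)\le Crt$ for all $\beta\in\real$ and $v,r,t>0$.
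\end{corollary}

\begin{proof}
We may assume $rt\le1/16$. By \eqref{ito}, the nonnegative process $Q_s=R_s+(2c-1)\int_0^sR_qV_q^{-2}dq$ equals $s$ plus a local martingale. Hence $\pr(\sup_{s\le t}Q_s\ge\eps/r)\le rt/\eps$. Take $\eps=\min\{1/4,(2c-1)/(16c)\}$. Outside this event, Lemma~\ref{l:linear} applies with $u=0$ and $A=2$.
\end{proof}

\section{The squared Bessel process and the case of negative $b$}\label{sec:nonerg}

We begin with the transition point.

\begin{theorem}\label{th:critical}
As $t\to\infty$, $t\,r_t(0)$ converges in law to a random variable $r^*$ with $0<r^*<\infty$ a.s. It is the radius of convergence at $b=0$ of $b\mapsto X_1^b$ for the process started from zero.
\end{theorem}

\begin{proof}
Take $\beta=0$. By Brownian scaling, $t\varrho_t(v_0)$ has the law of $\varrho_1(v_0/\sqrt t)$. Let $V^v(z)$ be the solution started at $v$. For real $z$ it converges, as $v\downarrow0$, to the process $V^0(z)$ started from zero, which is positive at positive times.

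Suppose that $\varrho_1(v_n)>r$ along some sequence $v_n\to0$. By Lemma~\ref{l:apriori} and Vitali's theorem, each $V^0_s$, $s\le1$, extends holomorphically to $\DD_r$, and
\begin{equation}\label{exptype}
|V^0_s(z)|\le(1+c+\osc_{[0,1]}W)\,e^{|z|}.
\end{equation}
Corollary~\ref{c:small} and Fatou's lemma give $\limsup_{v\downarrow0}\varrho_1(v)>0$ a.s. So all $V^0_s$ are analytic at $0$, and
\[
\varrho^*\coloneqq\rad(V^0_1)^2\ge\limsup_{v\downarrow0}\varrho_1(v)>0.
\]

Fix $r>0$ and $\eps\in(0,1)$, and apply Theorem~\ref{th:radius} on $[\eps,1]$ with $f=V^0_\eps$. On $\{\varrho^*>r\}$, the solutions started at $V^0_\eps(z)$, $|z|\le r$, survive on $[\eps,1]$. If $v_n\to0$ and $\varrho_\eps(v_n)>2r$, then $V^{v_n}_\eps\to V^0_\eps$ uniformly on $\cDD_r$ by Vitali's theorem. Hence $\varrho_1(v_n)>r$ for large $n$ on this event. By bounded convergence and Corollary~\ref{c:small},
\[
\limsup_{v\downarrow0}\pr\bigl(\varrho_1(v)\le r<\varrho^*\bigr)\le\sup_v\pr\bigl(\varrho_\eps(v)\le2r\bigr)\le Cr\eps.
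\]
Since $\eps$ is arbitrary, $\varrho_1(v)\to\varrho^*$ in probability in $(0,\infty]$. By \eqref{r=rho}, the convergence in law follows with $r^*=2\varrho^*$.

It remains to exclude $\varrho^*=\infty$. On that event, by the above, the functions $V^0_s$, $0<s\le1$, are entire, have no zeros, solve \eqref{eqV} and satisfy \eqref{exptype}. By Hadamard's theorem $V^0_s(z)=V_s\exp(-zD_s/V_s)$, where now $V_s=V_s^0(0)$ and $D_s=-\partial_zV^0_s(0)$. The first two derivatives in $z$ at $0$ are $-D_s$ and $D_s^2/V_s$. Both are $C^1$ in $s$, since $W$ does not depend on $z$. The equation for $D$ shows that $D\not\equiv0$. So $V$, and with it $W$, is $C^1$ on some interval. This has probability zero.
\end{proof}

Together with Corollary~\ref{c:small}, this gives the range of validity of the expansion around the squared Bessel process.

\begin{corollary}
The series $\sum_k\frac{b^k}{k!}\,\partial_b^kX_t^b\big|_{b=0}$ converges to $X^b_t$ for all $t\le T$ with probability at least $1-C|b|T$. If $T_n\to\infty$ and $|b_n|T_n\to\infty$, then at $b=b_n$, $t=T_n$ it diverges with probability tending to one.
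\end{corollary}

Let $\ZZ$ be the random set of $b\in\comp$ for which the solution with coefficient $b/2$ started at $v_0$ dies in finite time. Then $2\varrho_t\downarrow\dist(b,\ZZ)$ for $\beta=b/2$. In particular, $0\in\overline\ZZ$ a.s.

\begin{proposition}\label{p:negative}
Almost surely $\overline\ZZ\cap(-\infty,0)=\emptyset$. For every $b<0$, $r_t(b)\to\dist(b,\ZZ)\in(0,|b|]$ in probability.
\end{proposition}

\begin{proof}
Let $I\subset(-\infty,0)$ be compact. Take a bounded complex neighborhood of $I$ on which $\operatorname{Re}\lambda\le-2\eps<0$. For $\lambda$ in it and $s\ge T$,
\[
e^{\lambda(s-T)}V_s=V_T+c\int_T^se^{\lambda(u-T)}V_u^{-1}du+\int_T^se^{\lambda(u-T)}dW_u.
\]
As long as $|V|\ge1$, integration by parts bounds the last two terms together by
\[
N_T=C\Bigl(1+\sup_{u\ge T}e^{-\eps(u-T)}|W_u-W_T|\Bigr).
\]
So if $|V_T|>N_T+1$, then $|V_s|>1$ for all $s\ge T$.

The law of $N_T$ does not depend on $T$. For $\lambda\in I$, $V_T$ dominates the Bessel process, which tends to infinity. Hence almost surely there is an integer $T$ with $V_T>N_T+1$ for all $\lambda\in I$. By continuity, $|V_T|>N_T+1$ in a complex neighborhood of $I$. This proves the first statement. The second follows from \eqref{r=rho} and $0\in\overline\ZZ$.
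\end{proof}

\section{A limit theorem in the ergodic phase}\label{sec:erg}

Let $b=2\beta>0$. Let $(\bar V_s)_{s\in\real}$ be the stationary diffusion \eqref{eqV} with $\lambda=\beta$, define $\bar J$ from it as in Section~\ref{sec:linear}, and put
\[
\bar R_s=\frac1{\bar V_s}\int_{-\infty}^s\bar V_u\bar J_{u,s}\,du,\qquad m=m(b)=\ex\bar R_0^{\alpha-1}.
\]
By scaling, $m(b)=m(1)b^{1-\alpha}$. Let $\hat c$ be the constant in Theorem~\ref{th:sle}$(ii)$, for $\kappa$ as in \eqref{param}.

\begin{theorem}\label{th:weibull}
For every $b>0$ and $y>0$,
\[
\lim_{t\to\infty}\pr\bigl(t^{1/\alpha}r_t(b)>y\bigr)=\exp\bigl(-\Lambda b^{1-\alpha}y^\alpha\bigr),\qquad \Lambda=2^{-\alpha}\alpha\,\hat c\,m(1)\in(0,\infty).
\]
\end{theorem}

\begin{remark}
The exponent $\alpha$ enters twice. It is the power for which the second term in \eqref{ito} vanishes, so it governs how often $R$ reaches a high level. It also equals the boundary exponent $8/\kappa-1$ of SLE, so it governs how often such a visit produces a singularity. Because the two exponents agree, the auxiliary level used in the proof cancels from the result.
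\end{remark}

We need two lemmas on the real solution.

\begin{lemma}\label{l:ergodic}
We have $0<m<\infty$, and almost surely
\[
\lim_{t\to\infty}\frac1t\int_0^tR_s^{\alpha-1}ds=m,\qquad \lim_{M\to\infty}\limsup_{t\to\infty}\frac1t\int_0^tR_s^{\alpha-1}\mathbf 1_{R_s>M}\,ds=0.
\]
\end{lemma}

\begin{proof}
The law of $(V_s)_{s\ge1}$ is absolutely continuous with respect to that of $(\bar V_s)_{s\ge1}$. Moreover, $D_s/J_{1,s}=D_1+\int_1^sV_uJ_{1,u}^{-1}du$, and this integral diverges. So a change of $D_1$ multiplies $R_s$ by a factor tending to $1$. Birkhoff's theorem for $\bar R$ therefore gives the first limit, with $m\in(0,\infty]$. It gives the second once we know that $m<\infty$.

Choose $p$ with $\max\{1,\alpha-1\}<p<\alpha$. For $0<q<p$, Young's inequality gives
\[
R^q\le\eps R^pV^{-2}+C_\eps V^{2q/(p-q)}.
\]
Insert this with $q=p-1$ into \eqref{ito}, localize, and use \eqref{moments}. We get $\ex\int_0^tR^pV^{-2}ds\le Ct$. The case $q=\alpha-1$ then gives $\ex\int_0^tR^{\alpha-1}ds\le Ct$, and $m<\infty$ by Fatou's lemma.
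\end{proof}

In the rest of this section $r$ is small, $\ell=\log(1/r)$ and $H=r^{-\alpha-1}$.

\begin{lemma}\label{l:good}
Let $\mathcal G$ be the event that $V_s\le\ell$ and $\int_s^{s+1}V_q^{-2}dq\le\ell^2$ for all $s\le H$. Then $\pr(\mathcal G)\to1$ as $r\to0$. On $\mathcal G$, for small $r$ and $s\le H$,
\begin{equation}\label{good}
D_s\le\frac\ell\beta,\qquad \pi_{q,s}\le e^{-\beta(s-q)/2}\ \text{ if }s-q\ge\ell^3,\qquad \int_0^s\pi_{q,s}(1+V_q^{-2})\,dq\le C\ell^5.
\end{equation}
\end{lemma}

\begin{proof}
The drift of $\exp(\beta V^2/2)$ is bounded above. Hence $\pr(\sup_{s\le H+2}V_s>\ell)\le CHe^{-\beta\ell^2/2}$. Next, $V_s^{-\nu}\exp\{\frac{\nu^2}2\int_n^sV_q^{-2}dq-\nu\beta(s-n)\}$ is a positive local martingale for $s\ge n$. With \eqref{moments} this gives
\[
\pr\Bigl(\int_n^{n+1}V_q^{-2}dq>\ell^2/2,\ V_{n+1}\le\ell\Bigr)\le C\ell^\nu e^{-\nu^2\ell^2/4}.
\]
Summing over the integers $n\le H+1$, we get $\pr(\mathcal G)\to1$.

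The bound on $D$ follows from $D'\le V-\beta D$. For $s\ge1$, Jensen's inequality gives
\[
D_s\ge e^{-c\ell^2-\beta}\int_{s-1}^sV_q\,dq\ge e^{-c\ell^2-\beta}/\ell.
\]
Hence $\pi_{q,s}\le e^{C\ell^2-\beta(s-q)}$, which gives the second bound. The third follows by summing over unit intervals and using $\pi\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weibull}]
We show that $r^\alpha T_r$ converges in law, as $r\to0$, to an exponential variable of rate $\alpha\hat cm$. The theorem then follows from \eqref{r=rho} with $r=yt^{-1/\alpha}/2$.

Put $L=r^{-1}\ell^{-6}$, $\eta_0=0$, and
\[
\theta_j=\inf\{s>\eta_{j-1}:R_s=L\},\qquad \eta_j=\inf\{s>\theta_j:R_s=r^{-1/2}\}.
\]
We call $[\theta_j,\eta_j]$ the $j$th \emph{excursion}. Fix $x>0$ and $\eps\in(0,1/2)$, and let $n=\lfloor x\ell^{6\alpha}\rfloor$.

\emph{Step 1: the times of the excursions.} Let $I_j=\alpha\int_{\eta_{j-1}}^{\theta_j}R^{\alpha-1}ds$. By \eqref{ito}, $R^\alpha-\alpha\int R^{\alpha-1}ds$ is a local martingale, and $R\le L$ on $[\eta_{j-1},\theta_j]$. So, at any time in this interval, the remaining part of $I_j$ has conditional expectation at most $L^\alpha$. With Lemma~\ref{l:ergodic}, this shows that all $\theta_j$ and $\eta_j$ are finite for small $r$. It also gives
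\[
\ex[I_j\mid\FF_{\eta_{j-1}}]=L^\alpha-R_{\eta_{j-1}}^\alpha=L^\alpha(1+o(1)),\qquad \ex I_j^2\le2L^{2\alpha}.
\]
Hence $\sum_{j\le n}I_j/(nL^\alpha)\to1$ in $L^2$, and in particular $\theta_n\to\infty$ in probability. During the excursions $R\ge r^{-1/2}$, so Lemma~\ref{l:ergodic} yields $\sum_{j\le n}I_j/\theta_n\to\alpha m$ in probability. Since $nL^\alpha\sim xr^{-\alpha}$,
\begin{equation}\label{clock}
r^\alpha\theta_n\to\frac x{\alpha m}\quad\text{in probability}.
\end{equation}
Also, $R_s-s$ is a local supermartingale, so $\pr(\theta_{j+1}-\eta_j<\ell^3)\le(r^{-1/2}+\ell^3)/L=o(1/n)$.

Let $\mathcal G'$ be the event that $\mathcal G$ holds, $\theta_n+2\le H$, and $\theta_{j+1}-\eta_j\ge\ell^3$ for $1\le j<n$. Then $\pr(\mathcal G')\to1$. On $\mathcal G'$, during each of the first $n$ excursions, $V=D/R\le\ell r^{1/2}/\beta$. The bound on $\int V^{-2}$ therefore forces $\eta_j\le\theta_j+1$. By \eqref{pi}, $\pi_{\theta_j,s}\ge1/2$ throughout the excursion.

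\emph{Step 2: the curve attached to an excursion.} We drop the index $j$. Let $\psi_s$ and $\Gamma_s$, $s\ge\theta$, be as in Section~\ref{ss:sle}, with $\lambda=\beta$ and initial time $\theta$. Put
\[
d_s=\frac{\dist(V_\theta,\Gamma_s)}{rD_\theta},\qquad \mu_s=r\pi_{\theta,s}D_s,\qquad f_s(\zeta)=\frac{\psi_s(V_\theta-rD_\theta\zeta)}{\mu_s}.
\]
Since $\psi_s(V_\theta)=V_s$ and $\psi_s'(V_\theta)=J_{\theta,s}$, the function $f_s$ is univalent without zeros on $\DD_{d_s}$, and
\[
f_s(0)=\frac1{r\pi_{\theta,s}R_s},\qquad f_s'(0)=-1.
\]
If $d_s\ge\rho'>\rho$, Koebe's distortion theorem gives, with $C=C(\rho,\rho')$,
\begin{equation}\label{koebe}
|f_s-f_s(0)|\le C,\qquad C^{-1}\le|f_s'|\le C\qquad\text{on }\cDD_\rho.
\end{equation}

We have $d_\theta=\ell^6$. By Theorem~\ref{th:sle}$(ii)$, $\pr(d_\infty\le\rho\mid\FF_\theta)=(\hat c\rho^\alpha+o(1))\ell^{-6\alpha}$ for fixed $\rho>0$. Suppose that $d_\eta>\rho'>\rho$. As $f_\eta(0)\ge r^{-1/2}$, the set $\mu_\eta f_\eta(\cDD_\rho)$ lies within distance $Cr^{1/2}V_\eta$ of $V_\eta$. Applying Theorem~\ref{th:sle}$(ii)$ at time $\eta$, we get $\pr(d_\infty\le\rho\mid\FF_\eta)\le Cr^{\alpha/2}$ in this case. Letting $r\to0$ and then $\rho\uparrow\rho'$, we conclude that for every fixed $\rho>0$
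\begin{equation}\label{success}
\pr(d_\eta\le\rho\mid\FF_\theta)=(\hat c\rho^\alpha+o(1))\,\ell^{-6\alpha}.
\end{equation}
The error is uniform in $j$ and in the past.

\emph{Step 3: comparison with the complex coefficients.} Call the excursion \emph{regular} if $T_r>\theta$ and $\Delta_\theta\le\ell^{-1/2}$. Suppose that $\mathcal G'$ holds and that an excursion with index at most $n$ is regular. Let $s_1\in[\theta,\eta]$ satisfy $d_{s_1}\ge1+\eps$. We claim that $T_r>s_1$, and that for $s\in[\theta,s_1]$ and $|z|\le r$,
\begin{equation}\label{compare}
V_s(z)=\mu_sf_s(\zeta_s),\qquad\text{where }|\zeta_s-z/r|\le2\ell^{-1/2}.
\end{equation}
Define $\zeta_s$ by
\[
\frac{d\zeta_s}{ds}=-z\,\frac{f_s(\zeta_s)}{f_s'(\zeta_s)},\qquad \zeta_\theta=\frac{V_\theta-V_\theta(z)}{rD_\theta}.
\]
By the chain rule, $\psi_s(V_\theta-rD_\theta\zeta_s)$ solves \eqref{eqV} with coefficient $\beta+z$, so it equals $V_s(z)$. Regularity gives $|\zeta_\theta-z/r|\le\ell^{-1/2}$. During the excursion $f_s(0)\le2r^{-1/2}$. Thus, as long as $|\zeta_s|\le1+\eps/2$, \eqref{koebe} gives $|d\zeta_s/ds|\le Cr^{1/2}$. The excursion lasts at most one unit of time, and the claim follows.

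In particular, if $d_\eta>1+\eps$, then $T_r>\eta$. By \eqref{koebe}, \eqref{compare} and $\mu_\eta\le rD_\eta$, we also have $\Delta_\eta\le A_\eps$, where $A_\eps$ depends only on $\eps$. Until the next excursion $R\le L$, so \eqref{good} gives $rS_s\le C/\ell$ in Lemma~\ref{l:linear} with $u=\eta$. Apply that lemma with $A=A_\eps+2$. The solutions survive until the next excursion, and the error at its start is at most $A_\eps e^{-\beta\ell^3/2}+C/\ell$. So the next excursion is regular, provided its index is at most $n$. The same lemma with $u=0$ shows that the first excursion is regular on $\mathcal G'$.

\emph{Step 4: a curve that enters the disc kills a solution.} Let $\vartheta$ be the first time at which $d_s=2$. Put $\mu=\mu_\vartheta$, $f=f_\vartheta$ and $g(\zeta)=V_\vartheta(r\zeta)/\mu$. Consider the $\FF_\vartheta$-measurable event
\[
\mathcal B=\Bigl\{\vartheta\le\eta,\ \vartheta<T_r,\ \mu\le r^{1/2},\ \max_{\cDD_1}|g-f|\le\ell^{-1/3}\Bigr\}.
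\]
By \eqref{good}, \eqref{koebe} and \eqref{compare}, it holds on $\mathcal G'$ for each regular excursion with index at most $n$ and $d_\eta\le2$. We claim that, uniformly on $\mathcal B$,
\begin{equation}\label{kill}
\pr(d_\infty\le1-\eps,\ T_r>\vartheta+1\mid\FF_\vartheta)\to0,\qquad r\to0.
\end{equation}

After time $\vartheta$, rescale space by $\mu$ and time by $\mu^2$. The driving process becomes a Wiener process independent of $\FF_\vartheta$. The event in \eqref{kill} implies both of the following:
\begin{itemize}
\item[(a)] the solutions with coefficient $\mu^2(\beta+r\zeta)$ started at $g(\zeta)$, $\zeta\in\DD_1$, survive on $[0,\mu^{-2}]$;
\item[(b)] some solution with coefficient $\mu^2\beta$ started in $f(\cDD_{1-\eps})$ dies.
\end{itemize}
If \eqref{kill} fails, there are deterministic data $(r^{(k)},\mu^{(k)},f^{(k)},g^{(k)})$ allowed by $\mathcal B$, with $r^{(k)}\to0$, for which (a) and (b) hold together with probability bounded away from zero. We use one Wiener process for all $k$.

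By \eqref{koebe} and Theorem~\ref{th:sle}$(ii)$, the numbers $f^{(k)}(0)$ are bounded, since otherwise the probability of (b) would tend to zero along a subsequence. They are at least $1/2$ by Koebe's $1/4$ theorem. Passing to a subsequence, $f^{(k)}$ and $g^{(k)}$ converge uniformly on $\cDD_1$ to a common limit $f^*$ with $f^*(0)>0$.

The sets $f^{(k)}(\cDD_1)$ are uniformly bounded. By the transience of SLE, the probability of a death as in (b) after time $M$ tends to zero as $M\to\infty$, uniformly in $k$. Now fix $M$ and a path for which the solution with coefficient $0$ started at $f^*(0)$ survives, and suppose that (a) holds for infinitely many $k$. By Lemma~\ref{l:hurwitz}, all solutions with coefficient $0$ started in $f^*(\DD_1)$ survive on $[0,M]$. Survival is an open condition, so for large $k$ there is no death as in (b) up to time $M$. Thus the probability of (a) together with such a death tends to zero. This is a contradiction, and \eqref{kill} is proved.

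By \eqref{success}, $\pr(\mathcal B)\le C\ell^{-6\alpha}$. So, with probability tending to one, none of the first $n$ excursions satisfies $\mathcal B$, $d_\eta\le1-\eps$ and $T_r>\vartheta+1$ together.

\emph{Step 5: conclusion.} Let $N$ be the index of the first excursion with $d_\eta\le1+\eps$. By \eqref{success}, $\ell^{-6\alpha}N$ converges in law to an exponential variable of rate $\hat c(1+\eps)^\alpha$. By monotonicity, \eqref{clock} is locally uniform in $x$. Hence $r^\alpha\theta_N$ converges in law to an exponential variable of rate $\alpha\hat cm(1+\eps)^\alpha$.

On $\mathcal G'\cap\{N\le n\}$, Step 3 shows by induction that the excursions $1,\dots,N$ are regular. In particular $T_r>\theta_N$. By \eqref{success}, the $N$th excursion has $d_\eta\le1-\eps$ with probability tending to $((1-\eps)/(1+\eps))^\alpha$. In that case Step 4 gives $T_r\le\theta_N+2$, outside an event of vanishing probability. Since $x$ can be taken arbitrarily large,
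\[
\liminf_{r\to0}\pr(\theta_N<T_r\le\theta_N+2)\ge\Bigl(\frac{1-\eps}{1+\eps}\Bigr)^\alpha.
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

We can now describe where the singularities accumulate.

\begin{corollary}
Almost surely $\ZZ\cap\real=\emptyset$ and $\overline\ZZ\cap\real=[0,\infty)$.
\end{corollary}

\begin{proof}
Real solutions stay positive. By Theorem~\ref{th:weibull} and \eqref{r=rho}, almost surely $\dist(b,\ZZ)=0$ for all rational $b>0$. It remains to apply Proposition~\ref{p:negative}.
\end{proof}

For one value of $a/\sigma^2$ the limit is fully explicit.

\begin{corollary}
If $a=5\sigma^2/8$ and $b>0$, then $\pr\bigl(\sqrt t\,r_t(b)>y\bigr)\to\exp\bigl(-\frac{5y^2}{16b}\bigr)$ for all $y>0$.
\end{corollary}

\begin{proof}
Here $\alpha=2$ and $\kappa=8/3$, so $\hat c=5/8$ by Theorem~\ref{th:sle}$(iii)$. The stationary diffusion is reversible, hence $\bar R_0$ has the law of $\bar V_0^{-1}\int_0^\infty\bar V_u\bar J_{0,u}\,du$. By the It\^o formula, $e^{2\beta u}\bar V_u\bar J_{0,u}$ is a martingale. Therefore $m=\ex\bar R_0=1/(2\beta)=1/b$, and $\Lambda=5/16$.
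\end{proof}

\section{Smoothness and non-analyticity of the stationary process}\label{sec:stat}

A vanishing radius of convergence does not by itself exclude an analytic limit, because the process forgets its past exponentially fast. We now show that the loss of analyticity does persist. Let $W$ be a two-sided Wiener process, and let $X^{n,b}$ solve the CIR equation started at $x_0$ at time $-n$.

\begin{theorem}\label{th:stat}
Almost surely, as the integer $n\to\infty$, the functions $b\mapsto X^{n,b}_0$ converge locally uniformly on $(0,\infty)$ together with all their derivatives. The limit $\bar X^b_0$ is the stationary CIR process at time $0$. Almost surely, $b\mapsto\bar X^b_0$ is not analytic at any point of $(0,\infty)$.
\end{theorem}

\begin{proof}
\emph{Smoothness.} Let $V^{n,\lambda}$ solve \eqref{eqV} started at $v_0$ at time $-n$, and fix $0<\beta_1<\beta_2$. For a coefficient $\beta>0$, the drift of $V^2$ is at most $2c+1$, and the drift of $V^{-2\nu}$ is $2\nu\beta V^{-2\nu}$. By \eqref{moments} and the maximal inequality, each of these two processes exceeds $n^4$ on $[-n,n]$ with probability $O(n^{-3})$. The Borel--Cantelli lemma and monotonicity in $\beta$ give, almost surely for large $n$,
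\[
n^{-2/\nu}\le V^{n,\beta}_s\le n^2,\qquad |s|\le n,\quad \beta\in[\beta_1,\beta_2].
\]
The quantities $R$ and $S$ of Lemma~\ref{l:linear} are then bounded by a fixed power of $n$. Hence there is $p>0$ such that, for large $n$ and $\lambda$ within distance $n^{-p}$ of $[\beta_1,\beta_2]$, both $V^{n,\lambda}$ and $V^{n+1,\lambda}$ survive up to time $n$ with arguments in $[-\pi/4,\pi/4]$. Their difference $Y$ satisfies
\[
Y'=-\Bigl(\frac c{V^{n,\lambda}V^{n+1,\lambda}}+\lambda\Bigr)Y,\qquad\text{so}\quad |Y_s|\le Cn^2e^{-\beta_1(s+n)/2}.
\]
By Cauchy's inequalities, taking $k$ derivatives in $\lambda$ costs at most a factor $k!\,n^{pk}$. The resulting bounds are summable in $n$. So $V^{n,\beta}_s$ and all its derivatives in $\beta$ converge locally uniformly in $(s,\beta)$.

For each $\beta$, the limit $\bar V^\beta$ has the law of the stationary diffusion. By monotonicity, it is positive for all $\beta$ simultaneously, and it solves \eqref{eqV}. By construction, the law of the whole family is invariant under integer time shifts.

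\emph{Non-analyticity.} The set of points of analyticity is open, so it suffices to treat a fixed rational $\beta>0$. Let $\bar r_s$ be the radius of convergence of $z\mapsto(\bar V_s^{\beta+z})^2$ if this function is analytic at $0$, and let $\bar r_s=0$ otherwise.

The flow of \eqref{eqV} from time $0$ to time $1$ is holomorphic in the coefficient and the initial value near $(\beta,\bar V_0^\beta)$. Its derivative in the initial value is $\bar J_{0,1}\ne0$. By the implicit function theorem, $\bar r_1>0$ if and only if $\bar r_0>0$. On this event, Theorem~\ref{th:radius} with $f(z)=\bar V_0^{\beta+z}$ gives $\bar r_1=\varrho_1(f)\le\bar r_0$. Since $\bar r_0$ and $\bar r_1$ have the same law, they are equal almost surely. Note that $f'(0)\le0$. It is therefore enough to prove that
\begin{equation}\label{support}
\pr(\varrho_1(f)\le r)>0
\end{equation}
for every $r>0$ and every deterministic $f$ as in Section~\ref{sec:radius} with $f'(0)\le0$. Indeed, on $\{\bar r_0>0\}$ this gives $\bar r_1<\bar r_0$ with positive conditional probability, so $\bar r_0=0$ a.s.

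To prove \eqref{support}, we may assume that $f$ is holomorphic near $\cDD_r$. For small $\eps$, let $g$ equal $f(0)$ on $[0,1-\eps^2]$ and then decrease linearly to $g(1)=\eps$. It solves \eqref{eqV} with $\lambda=\beta$ and the driving path
\[
w_\eps(s)=g(s)-f(0)-\int_0^s\Bigl(\frac c{g(u)}-\beta g(u)\Bigr)du.
\]
Both $\|w_\eps\|_\infty$ and $\int_0^1g^{-2}du$ are bounded uniformly in $\eps$. For $W$ in a small uniform neighborhood of $w_\eps$, we therefore have
\[
\frac\eps2\le V_1(0)\le2\eps,\qquad |\partial_zV_1(0)|=-f'(0)J_{0,1}+\int_0^1V_uJ_{u,1}\,du\ge\frac1C,
\]
with $C$ independent of $\eps$. Suppose that $\varrho_1(f)>r$ for such a path. By Lemma~\ref{l:apriori}, $|V_1(z)|<M$ on $\DD_r$, with $M$ independent of $\eps$. So $\log(M/|V_1(z)|)$ is a positive harmonic function on $\DD_r$, and Harnack's gradient estimate gives
\[
\frac1{2C\eps}\le\frac{|\partial_zV_1(0)|}{V_1(0)}\le\frac2r\log\frac{2M}\eps.
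\]
This is false for small $\eps$. The neighborhood of $w_\eps$ has positive Wiener measure, which proves \eqref{support}.
\end{proof}

\section{Appendix}

\subsection{Schramm--Loewner evolution}
Let $c$, $\kappa$, $\alpha$ be as in \eqref{param}, so that $\alpha=8/\kappa-1$. Up to a linear change of time, chordal $\mathrm{SLE}_\kappa$ is defined by $\partial_sg_s(x)=c/(g_s(x)+W_s)$, $g_0(x)=x$. Its trace is scale invariant in law.

\begin{theorem}\label{th:sle}
\begin{itemize}
\item[$(i)$] \textup{(\cite{RS})} Almost surely there is a simple curve $\gamma$, starting at $0$ and otherwise lying in the open upper half-plane, such that the nonzero points of the closed upper half-plane whose solutions have died by time $s$ form the set $\gamma(0,s]$. Moreover, $|\gamma(s)|\to\infty$ as $s\to\infty$.
\item[$(ii)$] \textup{(\cite[Theorem~1]{La}; see also \cite[Section~1]{FZ})} There is $\hat c=\hat c(\kappa)\in(0,\infty)$ such that $\pr(\dist(1,\gamma)\le\eps)\sim\hat c\,\eps^\alpha$ as $\eps\to0$.
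\item[$(iii)$] \textup{(\cite[Theorem~1.1(b)]{AK})} For $\kappa=8/3$ and $0<\eps\le1/3$, this probability equals $1-(1-\eps^2)^{5/8}$.
\end{itemize}
\end{theorem}

\subsection{Power series depending on a parameter}
The following is a form of Hartogs' classical argument.

\begin{lemma}\label{l:hartogs}
Let $I\subset\real$ be open, and let $H(z,\phi)$ be holomorphic in a neighborhood of $\{0\}\times I$ in $\comp^2$. Then $\rad\partial_\phi H(\cdot,\phi)\ge\rad H(\cdot,\phi)$ for Lebesgue almost every $\phi\in I$.
\end{lemma}

\begin{proof}
Write $H=\sum_ka_k(\phi)z^k$. The functions $u_k=k^{-1}\log|a_k|$ are subharmonic and locally uniformly bounded above in a complex neighborhood of $I$. Let $u=\limsup u_k$, and let $u^*$ be its upper semicontinuous regularization. We use two facts from \cite[Theorem~3.4.3]{Ra}. First, $u=u^*$ outside a polar set. Second, if $u\le M$ on an open set, then $\limsup_k\sup u_k\le M$ on each of its compact subsets.

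A polar set meets $\real$ in a set of Lebesgue measure zero. Take $\phi$ with $u(\phi)=u^*(\phi)$, and $M>u(\phi)$. Then $u\le M$ near $\phi$. By the second fact and Cauchy's inequality, $\limsup_kk^{-1}\log|a_k'(\phi)|\le M$. It remains to let $M\downarrow u(\phi)$.
\end{proof}

\end{document}
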